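# Optimal Bagging by Design (at Every Sampling Rate)

Claude

*Autonomous unpublished manuscript*

## Abstract

Papakonstantinou, Xu, and Cao (2014) showed that, under either of two assumptions on the learner, training on the blocks of a combinatorial design improves on bagging. They left open which bagging-like method is optimal. We answer this to leading order for $m$ blocks from $N$ samples, at every fixed sampling rate, whenever $N^k\ll m\ll N^{k+1}$. The least possible excess error is an explicit binomial tail, averaged over the learner's variance components and divided by $m$. One design, which does not depend on the learner, attains it. For $k\le2$ the design has equal weights and needs only finite variance. For $k\ge3$ it uses signed weights and a stability assumption. The matching lower bound is non-asymptotic and allows arbitrary real weights. In the minimax sense it also covers adaptive and nonlinear aggregation.

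## Introduction

Bagging (Breiman 1996) averages predictors trained on random subsamples of one data set. With unlimited data the subsamples could be disjoint, a procedure called *ideal-bagging*. With $N$ samples and $m$ subsamples of size $b=pN$ they overlap, and the overlaps make the predictors correlated.

Papakonstantinou, Xu, and Cao (2014), henceforth PXC, proposed *design-bagging*, in which every sample is used equally often. Their two main theorems say that it has smaller mean square error than bagging, under a noise-stability assumption or a covariance assumption. These theorems do not determine how much can be gained, or whether another design gains more.

We measure a method by its *excess*: its error minus that of *complete bagging*, which trains on all $\binom Nb$ subsamples. Let $\sigma_c^2$ be the part of the learner's variance due to interactions among exactly $c$ training points, and let $\sigma^2=\sum_c\sigma_c^2$. The excess of bagging is about $\frac1m\sum_c\sigma_c^2(1-p^c)$. The optimum turns out to be governed by

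$$V_k=\sum_c\sigma_c^2\,\tau_k(c),\qquad \tau_k(c)=\mathbb P[\mathrm{Bin}(c,1-p)\ge 2k+2].$$

**Toy example** Let the labels be fair signs. Let the learner output the sum of all products of four distinct labels, scaled to variance one, and take $p=2/3$. Then $m$ times the excess tends to $65/81$ for bagging. For the best design it tends to $33/81$ if $1\ll m\ll N$, to $1/81$ if $N\ll m\ll N^2$, and to $0$ if $m\gg N^2$.

Several lines of earlier work bear on this problem. First, a bagged predictor is an incomplete U-statistic (Blom 1976), and balanced designs are known to minimize the variance in special cases (Lee 1982; Miglioli and Awan 2025). Kong and Zheng (2021) remove low-order variance components of a fixed kernel, using orthogonal arrays and a grouping of the observed data. Here the kernel has order proportional to $N$, and the design does not see the data.

Second, sampling from an orthogonal array of strength $s$ removes interactions of order at most $s$ (Stein 1987; Owen 1992). Binary BCH codes give strength $2k+1$ with $O(N^k)$ rows (Alon, Babai, and Itai 1986), but a binary array corresponds to $p=1/2$. Other rates call for larger alphabets, where the known arrays are much bigger. The codes of Yekhanin and Dumer (2004) give about $N^{2k-1+1/(2k)}$ rows, and those of Dumer (1995) give about $N^3$ rows at strength five. On the sphere, signed weights reach the optimal size (Dillon 2025). Exactness at low orders does not suffice for us, however, since the higher orders must not be amplified.

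Third, our lower bound builds on the linear programming method for energy minimization (Delsarte 1973; Cohn and Kumar 2007). The closest results are the equal-weight bounds of Boyvalenkov et al. (2017; 2019), which include asymptotics for binary codes of polynomial size. To allow negative weights we extend an inequality of Vybíral (2020).

Our two results are as follows.

**Theorem 1 (informal statement).** *At every sampling rate, if $m\gg N^k$, one design has excess at most $(V_k+o(\sigma^2))/m$. This holds for all learners if $k\le2$, and for all stable learners if $k\ge3$.*

**Theorem 2 (informal statement).** *If $m\ll N^{k+1}$, then for every learner, every choice of blocks and real weights has excess at least $(1-o(1))V_k/m$.*

In particular, for $k\le2$ we obtain the optimal gain over bagging with neither of the assumptions of PXC (Corollary 1).

## Notation and terminology

The pool consists of $N$ i.i.d. examples, independent of the test example $(X,Y)$. A *block* is a $b$-subset of $[N]$, where $1\le b<N$, and $p=b/N$. As in PXC, subsampling is without replacement. The learner $\varphi(x;L)$ is symmetric in the examples of the block $L$, and $\varphi(X;L)$ and $Y$ are square integrable.

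A *design* $\mathfrak D$ is a list of blocks $L_1,\dots,L_m$ with real weights $w_i$ summing to one. It may be random, but it is independent of the data. Its error is $\mathbb S(\mathfrak D)=\mathbb E(Y-\sum_iw_i\varphi(X;L_i))^2$. Bagging $\mathfrak B$ uses independent uniform blocks with weights $1/m$. Ideal-bagging is denoted by $\mathfrak I$.

The decomposition of Hoeffding (1948) writes $\varphi(X;L)=\sum_{S\subseteq L}\varphi_S$, where $\varphi_S$ depends only on $X$ and the examples in $S$, and distinct terms are orthogonal. Put $\sigma_c^2=\binom bc\mathbb E\varphi_S^2$ for $|S|=c\ge1$. Two predictors whose blocks share $h$ examples then have covariance, averaged over $X$,

$$g(h)=\sum_{c=1}^b\sigma_c^2P_c(h),\qquad P_c(h)=\binom hc\Big/\binom bc .$$

Hence $\mathbb S(\mathfrak D)=\mathbb E(Y-\varphi_\emptyset)^2+\mathbb E\sum_{i,j}w_iw_jg(h_{ij})$, where $h_{ij}=|L_i\cap L_j|$.

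Let $H$ be the intersection size of two independent uniform blocks, and put $\pi_c=\mathbb EP_c(H)=\binom bc/\binom Nc\le p^c$ (see also Su et al. 2026). The excess over complete bagging is

$$\mathcal E(\mathfrak D)=\sum_c\sigma_c^2\mathcal E_c,\qquad \mathcal E_c=\mathbb E\sum_{i,j}w_iw_jP_c(h_{ij})-\pi_c. \tag{1}$$

The numbers $\mathcal E_c$ do not depend on the learner. For bagging, $\mathcal E_c=(1-\pi_c)/m$.

## The approximate design and its properties

We first build an array over a large finite field, and then turn its rows into blocks.

Let $q$ be an odd prime and $\psi(z)=e^{2\pi \mathrm iz/q}$. We write $\mathrm{Tr}$ for the trace from any finite extension down to $\mathbb F_q$, and $|v|$ for the number of nonzero entries of $v$. An *array* $\omega$ consists of random rows $x_1,\dots,x_M\in\mathbb F_q^N$ with fixed real weights summing to one. Weights are equal unless stated otherwise. Define

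$$\hat\omega(v)=\sum_iw_i\psi(v\cdot x_i),\qquad e_j=M\,\mathbb E|\hat\omega(v)|^2,\qquad e_\infty=M\sum_iw_i^2,$$

where in $e_j$ the vector $v$ is uniform subject to $|v|=j$ and independent of $\omega$. Independent uniform rows give $e_j=1$ for all $j\ge1$. The *sum* of two arrays has all pairwise sums as its rows, so its transform is the product of their transforms.

Throughout, $\beta=0$ if $k\le2$, and $\beta=2k-1$ if $k\ge3$.

**Proposition 1.** *Fix $k\ge0$ and $\epsilon\in(0,1)$. There is $\Lambda=\Lambda(k,\epsilon)$ with the following property. For every sufficiently large prime $q$ there are $C,N_0$ such that, for $N\ge N_0$ and $m\ge CN^k$, some array with $m$ rows satisfies*

$$e_j\le\mathbf 1[j\ge2k+2]+\epsilon j^\beta\quad(1\le j\le N),\qquad e_1,\dots,e_N,e_\infty\le\Lambda .$$

*For $k\le2$ its weights are equal and $\Lambda=1+\epsilon$.*

It suffices to prove this with an absolute constant multiple of $\epsilon$ in place of $\epsilon$. The construction is summarized below, and the following subsections define its parts.

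> **Algorithm 1** Filtered design
>
> **Input:** $N,b,m,k$ and a target accuracy.
> 1. Form the sum of a random linear code $\mathcal C$ and an independent parity filter $\Gamma$.
> 2. If $k\ge3$, append signed correction rows.
> 3. Fill $m$ rows with independent copies of this array.
> 4. Randomly permute, scale and shift the coordinates.
> 5. From each row, take the positions of its $b$ smallest entries.
>
> **Output:** $m$ blocks, each with the weight of its row.

### The parity filter

Partition $[N]$ into groups $G_1,\dots,G_n$, each of size at most $2N/n$. Write $v^u$ for the restriction of $v$ to $G_u$. The filter is an array of constant size. It suppresses most low-order vectors and hardly affects the high-order ones.

**Lemma 1.** *There is an array $\Gamma$, whose size $|\Gamma|$ depends only on $n,k,q,\epsilon$, such that $\gamma(v)=|\Gamma|\,\mathbb E|\hat\Gamma(v)|^2$ satisfies:*

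1. *$\gamma(v)\le\epsilon$ if $|v|\le2k+1$ and some $|v^u|$ is odd;*
2. *$\gamma(v)\le1+\epsilon$ if $|v|\ge2k+2$.*

*Proof.* Take $0<\eta\le1/(q-1)$ and $T=\lceil\eta^{-2k-3/2}\rceil$. For each $z\in\{\pm1\}^n$ other than the all-ones vector, draw $T$ independent vectors $d\in\mathbb F_q^N$ with independent entries. An entry in $G_u$ takes each nonzero value with probability $(1-\eta z_u)/q$, and is zero otherwise. Thus $\mathbb E\psi(sd_a)=\eta z_u$ for $a\in G_u$ and $s\ne0$.

Let $\Gamma$ consist of all subset sums of the $T(2^n-1)$ vectors drawn. Then $\hat\Gamma(v)=\prod_d(1+\psi(v\cdot d))/2$, and so

$$\gamma(v)=\prod_{z\ne\mathbf 1}\Big(1+\eta^{|v|}\prod_uz_u^{|v^u|}\Big)^T\le\exp\Big(T\eta^{|v|}\sum_{z\ne\mathbf 1}\prod_uz_u^{|v^u|}\Big).$$

In case 1 the last sum equals $-1$, so $\gamma(v)\le\exp(-\eta^{-1/2})$. In case 2, $\gamma(v)\le\exp(2^{n+1}\eta^{1/2})$. Choose $\eta$ small enough. □

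### The code

Let $Q$ be the least power of $q$ with $Q\ge\max(n,2qN)$ and $(1-qN/Q)^{-k}\le1+\epsilon$. Thus $Q=O(N)$. Choose labels $y_1,\dots,y_N\in\mathbb F_Q^*$ uniformly, subject to no two being proportional over $\mathbb F_q$. Each label has at least $Q-qN$ admissible values given any others. Therefore:

$(\ast)$ Given the remaining labels, any $r\le k$ labels take prescribed values with probability at most $(1+\epsilon)Q^{-r}$.

Fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_Q$. The code $\mathcal C$ has one row for each polynomial $f$ over $\mathbb F_Q$ of degree less than $k$ (only $f=0$ if $k=0$). The entry of this row at $a\in G_u$ is $\mathrm{Tr}(f(\alpha_u)y_a)$. With $s_u=\sum_{a\in G_u}v_ay_a$,

$$\hat{\mathcal C}(v)=\mathbf 1\Big[\sum_us_u\alpha_u^l=0\text{ for }0\le l<k\Big].$$

Let $J(v)=\{u:v^u\ne0\}$. By the Vandermonde determinant,

$$\hat{\mathcal C}(v)=\prod_{u\in J(v)}\mathbf 1[s_u=0]\qquad\text{if }|J(v)|\le k. \tag{2}$$

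The choice of labels ensures that $s_u\ne0$ whenever $|v^u|\in\{1,2\}$. Let $\mathcal A=\mathcal C+\Gamma$, which has $M=Q^k|\Gamma|$ rows.

**Lemma 2.** *Let $v\ne0$ and $|J(v)|\ge k$. Then $M\,\mathbb E|\hat{\mathcal A}(v)|^2$ is at most $2\epsilon$ if $|v|\le2k+1$, and at most $(1+\epsilon)^2$ otherwise.*

*Proof.* Pick one nonzero coordinate of $v$ in each of $k$ groups. Given the other labels, the condition $\hat{\mathcal C}(v)=1$ determines these $k$ labels. By $(\ast)$, $M\,\mathbb E|\hat{\mathcal A}(v)|^2\le(1+\epsilon)\gamma(v)$.

Lemma 1 now gives the claim, unless $|v|\le2k+1$ and every $|v^u|$ is even. In that case $v$ meets exactly $k$ groups, in two coordinates each, and (2) gives $\hat{\mathcal C}(v)=0$. □

For $k\le1$, Lemma 2 covers every $v\neq 0$, and we use $\mathcal A$ with $n=1$.

### Signed corrections for $k\ge3$

It remains to treat the vectors that meet fewer than $k$ groups. We cancel these in expectation, using tensor products of differences as in the sparse grids of Smolyak (1963).

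Let $D_u$ be the uniform measure on the list of $Q$ vectors $(\mathrm{Tr}(fy_a))_{a\in G_u}$, $f\in\mathbb F_Q$. Its transform is $\mathbf 1[s_u=0]$. For $J\subseteq[n]$ with $1\le r=|J|\le k-1$, draw a uniform row $x$ of $\Gamma$ and an independent uniform $\xi\in\mathbb F_q^N$. Form the signed measure

$$B_J=\bigotimes_{u\in J}\big[(D_u+x^u)-(D_u+\xi^u)\big]\otimes\bigotimes_{u\notin J}\delta_{\xi^u},$$

where $D_u+z$ is the translate of $D_u$ by $z$. It has $(2Q)^r$ rows, weights $\pm Q^{-r}$, and total mass zero. Its transform is

$$\hat B_J(v)=\prod_{u\in J}\mathbf 1[s_u=0]\big(\psi(v^u\cdot x^u)-\psi(v^u\cdot\xi^u)\big)\prod_{u\notin J}\psi(v^u\cdot\xi^u).$$

This formula has two consequences.

(a) Given the labels and $\Gamma$, the mean of $\hat B_J(v)$ is $\hat{\mathcal A}(v)$ if $J(v)=J$, by (2). It is zero otherwise.

(b) $\hat B_J(v)=0$ unless $|v^u|\ge3$ for all $u\in J$. When that condition holds, $(\ast)$ gives $\mathbb E|\hat B_J(v)|^2\le2(4/Q)^r$.

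Put $T_r=\lceil\epsilon M/(k(2Qn)^r)\rceil$. Obtain $\omega$ from $\mathcal A$ by subtracting, for each $J$, the average of $T_{|J|}$ copies of $B_J$. All copies use the same labels and $\Gamma$, and independent pairs $(x,\xi)$. The number of added rows is at most $(k-1)\epsilon M/k+O(Q^{k-1})$, which is at most $\epsilon M$ for large $N$.

For $v\ne0$, fact (a) shows that the conditional mean of $\hat\omega(v)$ is $\hat{\mathcal A}(v)\mathbf 1[|J(v)|\ge k]$. Lemma 2 bounds the second moment of this mean.

We next bound the conditional variance. Let $v$ be uniform with $|v|=j$. Any $3r$ given coordinates are all nonzero with probability at most $(j/N)^{3r}$. By a union bound, the condition in (b) holds with probability at most $\min\{1,(2j/n)^{3r}\}$, and this minimum is at most $(2j/n)^{2r+1}$. There are at most $n^r$ sets $J$ of size $r$. So $M$ times the expected conditional variance of $\hat\omega(v)$ is at most

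$$\frac{2k}{\epsilon}\sum_{r=1}^{k-1}(8n^2)^r\min\{1,(2j/n)^{3r}\}\le\frac{C_k}{\epsilon}\min\Big\{n^{2k-2},\frac{j^{2k-1}}n\Big\},$$

where $C_k$ depends only on $k$. Summing the squared weights gives

$$M\sum_iw_i^2\le1+\frac k\epsilon\sum_{r=1}^{k-1}(4n^2)^r.$$

Take $n=\lceil C_k/\epsilon^2\rceil$. Since $\omega$ has at most $(1+\epsilon)M$ rows, it satisfies the bounds of Proposition 1. Neither $n$ nor $\Lambda$ depends on $q$.

### Equal weights for $k=2$

Here a different code makes corrections unnecessary. The use of a norm to control codewords of weight four is due to Dumer (1995); see also Yekhanin and Dumer (2004). We take the norm in a field of constant size, which keeps the number of rows at $O(N^2)$.

Let $\Gamma$ be the filter for $n=1$ and $k=2$, and let $\ell$ be a large power of $q$. Let $Q$ be the least odd power of $\ell$ with $Q\ge\max(\ell^3,2N)$ and $(1-N/Q)^{-5}\le1+\epsilon$. Fix a surjective $\mathbb F_\ell$-linear map $y\mapsto\bar y$ from $\mathbb F_Q$ to $\mathbb F_{\ell^3}$, and let $\nu(y)\in\mathbb F_\ell$ be the norm of $\bar y$. Choose distinct labels $y_1,\dots,y_N\in\mathbb F_Q$ uniformly.

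The code $\mathcal C$ now has one row $(f(y_a))_a$ for each $(f_0,f_1,f_2,f_3)\in\mathbb F_q\times\mathbb F_Q^2\times\mathbb F_\ell$, where

$$f(y)=f_0+\mathrm{Tr}(f_1y+f_2y^2)+\mathrm{Tr}(f_3\nu(y)).$$

Thus $|\mathcal C|=q\ell Q^2$, and $\hat{\mathcal C}(v)$ is the indicator of the event

$$\sum_av_a\,(1,y_a,y_a^2,\nu(y_a))=0. \tag{3}$$

**Lemma 3.** *For fixed $q,\ell$ and large $N$, this code has $e_1=e_2=e_3=0$ and $e_4\le3q/\ell^2$. Uniformly in $5\le j\le N$,*

$$e_j\le(1+\epsilon)\big(1+(q-1)^{-4}+2q/\ell^2+o(1)\big).$$

*Proof.* For $1\le|v|\le3$, the Vandermonde determinant rules out (3).

*Weight four.* Suppose that (3) holds with support $\{1,2,3,4\}$. Write $y_i=y_1+\lambda_id$, where $d=y_2-y_1$, so that $\lambda_1=0$ and $\lambda_2=1$. Then $\sum v_i\lambda_i=\sum v_i\lambda_i^2=0$. The first equation determines $\lambda_4$ from $\lambda_3$, and the second becomes

$$v_2+v_3\lambda_3^2+(v_2+v_3\lambda_3)^2/v_4=0 .$$

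The linear coefficient is nonzero, so there are at most two roots. Since $[\mathbb F_Q:\mathbb F_\ell]$ is odd, $\lambda_3$ lies in $\mathbb F_\ell$, and hence so does $\lambda_4$.

On $\mathbb F_\ell$, the function $\lambda\mapsto\nu(y_1+\lambda d)$ is a polynomial of degree at most three, with cubic coefficient $\nu(d)$. So (3) gives $\nu(d)\sum v_i\lambda_i^3=0$. The sum is nonzero, again by Vandermonde, and therefore $\bar d=0$. At most $2Q^2/\ell^3$ of the $(1-o(1))Q^4$ quadruples of labels thus satisfy (3). This proves the bound on $e_4$.

*Weight at least five.* Condition on the support of $v$, and on all but five of its pairs $(v_a,y_a)$. The law of these five pairs is at most $1+\epsilon$ times that of independent uniform pairs in $\mathbb F_q^*\times\mathbb F_Q$. Fourier inversion gives

$$e_j\le(1+\epsilon)\sum_f\big|\mathbb E_{s\in\mathbb F_q^*,\,y\in\mathbb F_Q}\psi(sf(y))\big|^5 .$$

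The terms with $f_1=f_2=f_3=0$ sum to $1+(q-1)^{-4}$. By Jensen's inequality the other terms sum to at most $\sum|\chi(f)|^5$, taken over $(f_1,f_2,f_3)\ne0$ and all $f_0$, where $\chi(f)=\mathbb E_y\psi(f(y))$. There are three cases.

If $f_2\ne0$, expand $\psi(\mathrm{Tr}(f_3\nu(y)))$ in the $\ell^3$ additive characters of $\bar y$. Quadratic Gauss sums have modulus $\sqrt Q$, so $|\chi(f)|\le\ell^3Q^{-1/2}$. These terms total $O(Q^{-1/2})$.

If $f_2=f_3=0$ and $f_1\ne0$, then $\chi(f)=0$.

If $f_2=0$ and $f_3\ne0$, then orthogonality of characters gives

$$\sum_{f_1}|\chi(f)|^4=\mathbb E_{y,d,d'}\,\psi\big(\mathrm{Tr}(f_3[\nu(y+d+d')-\nu(y+d)-\nu(y+d')+\nu(y)])\big).$$

Suppose that $\bar d,\bar d'\ne0$. Put $z=\bar d'/\bar d$, and let $\mathrm{tr}$ be the trace from $\mathbb F_{\ell^3}$ to $\mathbb F_\ell$. Expanding the norm as a product of three conjugates shows that the bracket equals

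$$\nu(d)\,\mathrm{tr}\big((\mathrm{tr}\,z-z)\,\bar y/\bar d\big)+\text{a term independent of }y .$$

Here $\mathrm{tr}\,z\ne z$, because equality would force $z\in\mathbb F_\ell$ and $3z=z$. So the average over $y$ vanishes. It follows that $\sum_{f_1}|\chi(f)|^4\le\mathbb P[\bar d=0\text{ or }\bar d'=0]\le2/\ell^3$. As $|\chi|\le1$, summing over $f_0$ and $f_3$ shows that this case contributes at most $2q/\ell^2$. □

Now form $\mathcal C+\Gamma$. By Lemma 1, the filter multiplies $e_5$ by at most $\epsilon$, and each $e_j$ with $j\ge6$ by at most $1+\epsilon$. It multiplies $e_4$ by at most $|\Gamma|$, which does not depend on $\ell$. Taking first $q$, then $\ell$, then $N$ large gives the bounds of Proposition 1.

### Any number of rows

For each $k$ we now have a suitable array with $M'\le CN^k$ rows. Given $m\ge M'$, take $I=\lfloor m/M'\rfloor$ independent copies. Shift each by an independent uniform vector, and multiply its weights by $M'/m$. Fill the remaining places with independent uniform rows of weight $1/m$.

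At any $v\ne0$ the transforms of these pieces are independent and have mean zero. Hence each $e_j$ becomes $(IM'/m)e_j+(1-IM'/m)$, and the same formula holds for $e_\infty$. For $m\ge M'/\epsilon$ the last term is at most $\epsilon$. This completes the proof of Proposition 1. □

### From rows to blocks

Apply the same map $x\mapsto Ax+\xi$ to all rows. Here $A$ is a uniform permutation matrix whose ones are replaced by independent uniform elements of $\mathbb F_q^*$, and $\xi$ is uniform. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Replace each row $x$ by the block $L(x)$ of positions of its $b$ smallest entries, breaking ties at random, independently for each row.

**Lemma 4.** *For each $c$ there are nonnegative numbers $W_0,\dots,W_N,W_\infty$, summing to one and independent of the array, such that the resulting design has*

$$m\,\mathcal E_c=\sum_{j=1}^NW_je_j+W_\infty e_\infty .$$

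*Fix $c,q$ and $p_0>0$. As $N\to\infty$, uniformly for $p\in[p_0,1-p_0]$,*

$$W_j=\binom cjp^{c-j}(1-p-\kappa)^j+o(1)\qquad(0\le j\le c),$$

*where $\kappa=\kappa(p,q)$ satisfies $0\le\kappa\le\min\{1-p,\,1/(4pq)\}$.*

*Proof.* For $|S|=c$ let $F_S(x)=\mathbb P[S\subseteq L(x)]$, with Fourier coefficients $\hat F_S(v)=\mathbb E_xF_S(x)\psi(-v\cdot x)$. Put

$$W(v)=\binom bc^{-1}\sum_S|\hat F_S(v)|^2,\qquad W_j=\sum_{|v|=j}W(v),\qquad W_\infty=1-\sum_vW(v).$$

A uniform row gives a uniform block, so $W_0=\pi_c$. When ties are broken independently in the two blocks,

$$\mathbb E\,P_c(|L(x+\xi)\cap L(x'+\xi)|)=\sum_vW(v)\,\psi(v\cdot(x-x')). \tag{4}$$

Taking $x=x'$ shows that $W_\infty\ge0$. Formula (4) gives the off-diagonal terms of (1). On the diagonal $P_c(b)=1$, which exceeds (4) by $W_\infty$. Therefore

$$\mathcal E_c=\sum_{v\ne0}W(v)\,\mathbb E|\hat\omega(A^{\mathsf T}v)|^2+W_\infty\sum_iw_i^2 .$$

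Since $A^{\mathsf T}v$ is uniform among the vectors with $|v|$ nonzero entries, the identity follows.

For the limit we may assume, by compactness, that $p$ converges. Let $x$ be uniform. Obtain $x'$ by independently keeping each entry with probability $\rho$ and resampling it otherwise. By (4),

$$\sum_{j\le N}W_j\rho^j=\mathbb EP_c(|L(x)\cap L(x')|).$$

Break ties by adding independent uniform $[0,1]$ variables to the entries, and divide by $q$. This gives uniform variables $U_a,U'_a$, and the pairs $(U_a,U_a')$ are i.i.d. With $\{pq\}$ denoting the fractional part, put $\kappa=\{pq\}(1-\{pq\})/(pq)$. Then $p\kappa$ is the mean conditional variance of $\mathbf 1[U_a\le p]$ given $x_a$, so $\kappa\le1-p$. Moreover,

$$\mathbb P[U_a\le p,\ U'_a\le p]=\rho p(1-\kappa)+(1-\rho)p^2 .$$

By the law of large numbers, $L(x)$ differs from $\{a:U_a\le p\}$ in $o(N)$ places in probability, and likewise for $x'$. Hence $\sum_{j\le N}W_j\rho^j=(p+(1-p-\kappa)\rho)^c+o(1)$ for each $\rho\in[0,1]$. The continuity theorem for generating functions gives convergence of the coefficients. □

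## A rank inequality for signed weights

Put $\mu=pb=\mathbb EH$ and $t(h)=(h-\mu)/(b-\mu)$. The unit vectors $z_L=(\mathbf 1_L-p\mathbf 1)/\sqrt{b-\mu}$ satisfy $\langle z_L,z_{L'}\rangle=t(|L\cap L'|)$. For fixed blocks and real weights summing to one, write $[F]=\sum_{i,j}w_iw_jF(h_{ij})$.

Part 1 of the next lemma is standard. Part 2 with $c=0$ is the inequality of Vybíral (2020).

**Lemma 5.** *For integers $s\ge0$ and $0\le c\le b$:*

1. $[t^s]\ge\mathbb E\,t(H)^s$;
2. $[t^{2s}P_c]\ge1/m$.

*Proof.* Put $u_i=z_{L_i}^{\otimes s}$, and let $\bar u$ be the mean of $z_L^{\otimes s}$ over all blocks. By symmetry, $\langle u_i,\bar u\rangle=\|\bar u\|^2=\mathbb Et(H)^s$. Expanding $\|\sum_iw_iu_i-\bar u\|^2\ge0$ gives part 1.

For each $c$-set $S$, let $m_S$ be the number of blocks containing $S$, and let $M_S=\sum_{i:\,S\subseteq L_i}w_iu_iu_i^{\mathsf T}$. This symmetric matrix has rank at most $m_S$, so $(\operatorname{trace}M_S)^2\le m_S\|M_S\|_F^2$. We also have $\sum_S\operatorname{trace}M_S=\binom bc$ and $\sum_Sm_S=m\binom bc$. By Cauchy–Schwarz,

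$$\binom bc[t^{2s}P_c]=\sum_S\|M_S\|_F^2\ge\frac{(\sum_S\operatorname{trace}M_S)^2}{\sum_Sm_S}=\frac1m\binom bc. \qquad\square$$

## Better than bagging, by the largest possible margin

### The filtered design attains $V_k$

**Theorem 1 (formally stated).** *Fix $k\ge0$, $\epsilon\in(0,1)$ and $p_0\in(0,1/2)$. There are $C,N_0$ such that, whenever $N\ge N_0$, $p\in[p_0,1-p_0]$ and $m\ge CN^k$, there is a design $\mathfrak D$ with $m$ blocks satisfying*

$$m\,\mathcal E(\mathfrak D)\le V_k+\epsilon\sum_cc^\beta\sigma_c^2$$

*for every learner and every data distribution. For $k\le2$ we have $\beta=0$, and all weights equal $1/m$. For $k\ge3$ we have $\beta=2k-1$.*

*Proof.* By (1), it suffices to show that $m\mathcal E_c\le\tau_k(c)+\epsilon c^\beta$ for all $c$. Let $\Lambda$ be the constant of Proposition 1 for accuracy $\epsilon/3$.

Choose $c_0$ so that $\Lambda\le\tau_k(c)+\epsilon c^\beta$ for all $c>c_0$ and all allowed $p$. This is possible for $k\le2$ because $\Lambda=1+\epsilon/3$ and $\tau_k(c)\to1$. It is possible for $k\ge3$ because $c^\beta\to\infty$. Next choose a prime $q$ large enough for Proposition 1, with $\Lambda c_0/(4p_0q)\le\epsilon/3$. Turn the resulting array into blocks.

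For $c>c_0$, Lemma 4 gives $m\mathcal E_c\le\Lambda$, as required.

For $c\le c_0$ and $j\le c$, it gives $W_j\le\mathbb P[\mathrm{Bin}(c,1-p)=j]+o(1)$. So the terms with $1\le j\le c$ contribute at most $\tau_k(c)+\epsilon c^\beta/3+o(1)$. The terms with $j>c$, including $j=\infty$, have total weight $1-(1-\kappa)^c+o(1)\le c_0\kappa+o(1)$. They contribute at most $\epsilon/3+o(1)$. Only finitely many $c$ are involved, so one $N_0$ serves for all of them. □

### No design does better

**Theorem 2 (formally stated).** *Let $k\ge0$ and*

$$\theta=\max\Big\{\frac{2\,(k+1)!}{(2b(1-p)^2)^{k+1}},\ p^{\,pb}\Big\}.$$

*If $m\theta\le1$, then for every learner, every data distribution and every design with $m$ blocks,*

$$m\,\mathcal E(\mathfrak D)\ge(1-m\theta)\,V_k .$$

*Proof.* Condition on the design and put $s=k+1$. We show that $\mathcal E_c\ge\tau_k(c)(1/m-\theta)$ for each $c$.

If $c>\mu$, part 2 of Lemma 5 with exponent zero gives $\mathcal E_c\ge1/m-p^c\ge1/m-\theta$.

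Suppose that $c\le\mu$. Then

$$P_c=\prod_{l=0}^{c-1}\Big(\frac{\mu-l}{b-l}+\frac{b-\mu}{b-l}\,t\Big)=\sum_ja_jt^j .$$

This is the generating function of a sum of $c$ independent Bernoulli variables, each with success probability at least $1-p$. Thus $a_j\ge0$, and $\tau:=\sum_{j\ge2s}a_j\ge\tau_k(c)$.

Write $\sum_{j\ge2s}a_jt^j=t^{2s}R$. The polynomial $R$ is obtained from $P_c$ by applying the map $F\mapsto(F-F(\mu))/t$ a total of $2s$ times. For the falling factorials $(h)_r$, telescoping gives

$$(h)_r-(\mu)_r=(h-\mu)\sum_{i=0}^{r-1}(h)_i\prod_{l=i+1}^{r-1}(\mu-l).$$

The coefficients on the right are nonnegative for $r\le c$. So the map preserves nonnegative combinations of $P_0,\dots,P_c$. Hence $R=\sum_id_iP_i$ with $d_i\ge0$ and $\sum_id_i=R(b)=\tau$. In particular, $0\le R(H)\le\tau$.

Apply part 1 of Lemma 5 to the terms $a_jt^j$ with $j<2s$, and part 2 to each $t^{2s}P_i$. We obtain

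$$\mathcal E_c\ge[t^{2s}R]-\mathbb E\,t(H)^{2s}R(H)\ge\tau\Big(\frac1m-\mathbb E\,t(H)^{2s}\Big).$$

The hypergeometric tail bound $\mathbb P[|H-\mu|\ge x]\le2e^{-2x^2/b}$ (Hoeffding 1963) integrates to $\mathbb E(H-\mu)^{2s}\le2\,s!\,(b/2)^s$. Therefore $\mathbb Et(H)^{2s}\le\theta$, which completes the proof. □

### The optimal gain over bagging

For $k\ge3$, and only then, we use the following condition on the learner as $N$ grows.

**Assumption 1 (stability).** $\sum_cc^{2k-1}\sigma_c^2=O(\sigma^2)$.

It holds, for example, for polynomials of bounded degree in sample means. To interpret it, let $\Delta_i$ be the change caused by resampling the $i$th training example. Orthogonality gives $(b)_r\,\mathbb E(\Delta_1\cdots\Delta_r\varphi)^2=2^r\sum_c(c)_r\sigma_c^2$. So the assumption says that differences of order $r=2k-1$ have mean square $O(\sigma^2/b^r)$.

**Corollary 1.** *Let $N\to\infty$, with $p$ bounded away from $0$ and $1$, $m/N^k\to\infty$ and $m/N^{k+1}\to0$. If $k\ge3$, suppose that Assumption 1 holds. Then the least excess of any design is $(V_k+o(\sigma^2))/m$. One sequence of designs, independent of the learner, attains it and satisfies*

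$$\mathbb S(\mathfrak B)-\mathbb S(\mathfrak D)=\frac1m\Big(\sum_c\sigma_c^2\,\mathbb P[1\le\mathrm{Bin}(c,1-p)\le2k+1]+o(\sigma^2)\Big).$$

*Proof.* Let $\epsilon\to0$ slowly in Theorem 1, and note that $\theta=O(N^{-k-1})$ in Theorem 2. For the last formula, use $m\mathcal E(\mathfrak B)=\sum_c\sigma_c^2(1-\pi_c)$ and $\max_c|\pi_c-p^c|\to0$. □

Theorem 1 of PXC asserts that $\mathbb S(\mathfrak D)-\mathbb S(\mathfrak I)\le\lambda(\mathbb S(\mathfrak B)-\mathbb S(\mathfrak I))$ for some $\lambda<1$, provided the gap $\mathbb S(\mathfrak B)-\mathbb S(\mathfrak I)$ is bounded below. This gap equals $(1-1/m)\sum_c\sigma_c^2\pi_c$. When it is at least a fixed fraction of $\sigma^2$, Corollary 1 determines the best possible $1-\lambda$ up to a factor $1+o(1)$. The event $\mathrm{Bin}(c,1-p)=1$ alone gives $1-\lambda\ge(1-p-o(1))/(pm)$.

### Adaptive and nonlinear aggregation

A *black-box rule* chooses $m$ blocks one at a time, using the predictors already trained and its own randomness. It then predicts by an arbitrary function of the results, such as a median. It has no other access to the training data. The next proof uses the classical fact that adaptation does not help under a Gaussian prior (Traub, Wasilkowski, and Woźniakowski 1988).

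**Corollary 2.** *Fix $\sigma_1^2,\dots,\sigma_b^2$ and suppose that $m\theta\le1$. For every black-box rule, the supremum of its excess over learners and distributions with these variance components is at least $(1-m\theta)V_k/m$.*

*Proof.* Let every label equal a constant $\vartheta$. Let the input of example $a$ consist of fair signs $r_{a,d}$ and standard Gaussians $Z_{a,d}$ for $d\le D$, all independent. The learner outputs the constant

$$\vartheta+\sum_{\emptyset\ne S\subseteq L}\binom b{|S|}^{-1/2}\sigma_{|S|}\zeta_S,\qquad \zeta_S=\frac1{\sqrt{D|S|}}\sum_{d\le D}\Big(\sum_{a\in S}Z_{a,d}\Big)\prod_{a\in S}r_{a,d}.$$

This is its Hoeffding decomposition, so it has the required components. Given the signs, $(\zeta_S)_S$ is a centered Gaussian vector. Its covariance tends to the identity as $D\to\infty$, by the law of large numbers. Hence its law tends to the standard Gaussian in total variation.

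In this Gaussian limit, the outputs are $\vartheta$ plus a centered Gaussian process with covariance $g(|L\cap L'|)$. Let $u$ be the infimum of $[g]$ over designs with $m$ blocks, and draw $\vartheta$ from $\mathcal N(0,A)$. Given everything the rule has seen, $\vartheta$ is Gaussian, with the same variance as if the chosen blocks had been fixed in advance. That variance is

$$\min_{w\in\mathbb R^m}\Big\{A\Big(1-\sum_iw_i\Big)^2+\sum_{i,j}w_iw_jg(h_{ij})\Big\}\ge\min_{s\in\mathbb R}\{A(1-s)^2+us^2\}=\frac{Au}{A+u}.$$

The mean of a Gaussian also minimizes the squared error truncated at $K$. So every rule has expected truncated error at least $\mathbb E\min\{K,Z^2Au/(A+u)\}$, with $Z$ standard Gaussian. This loss is bounded, so the inequality holds for finite $D$ up to $o(1)$, uniformly over rules.

Letting $D$, $K$ and $A$ tend to infinity, in that order, shows that the supremum of the error is at least $u$. Complete bagging has error $\sum_c\sigma_c^2\pi_c$ on all these instances, and Theorem 2 bounds $u-\sum_c\sigma_c^2\pi_c$ from below. □

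## Conclusions and future work

At every sampling rate, the best gain over bagging is a staircase in the number of predictors, with a step at each integer power of $N$. Up to $N^3$, plain averaging attains the levels of this staircase for all learners at once. Beyond $N^3$ we attain them for stable learners, using a small fraction of signed corrections.

We do not know whether equal weights suffice at every rate when $k\ge3$, or whether Assumption 1 can be dropped there. We have not determined the optimum when $m$ is of the exact order $N^k$. The results concern squared loss, and the optimality is up to an additive $o(\sigma^2/m)$. Finally, the parity filter makes the constant $C$ very large, so a version for practical ensemble sizes would need a smaller filter.
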